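# The Sharp Cost of Unknown Outlier Bursts in Gaussian Linear Regression with Long Clean Runs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider estimating a bounded vector in $\mathbb R^p$ from $n$ linear measurements, with a known standard Gaussian matrix and Gaussian noise of known variance $\sigma^2$. All but $G$ measurements may carry unbounded outliers, independent of the matrix and the noise. The clean measurements form at most $R$ runs of unknown positions and lengths. Suppose that $L=G/R$ is large, that $G/p$ is large depending on $L$, and that $n\ge G+R\log L$. We prove that the minimax mean square error is $\sigma^2p/(G-(c_*+o(1))R\log L)$, where $c_*=2.51\ldots$ solves $1-2/c=e^{-4/c}$. The worst-case cost of a burst is thus about $2.51\log L$ clean measurements, however close the contamination level is to one. We also show that, once $L$ exceeds a constant depending only on $\epsilon$, a polynomial-time estimator that knows $G$ comes within a factor $1+\epsilon$ of the oracle Cramér–Rao bound whenever $G\ge(1+\epsilon)p$. Both upper bounds require $G$ to exceed a large multiple of the logarithms of $n$ and of the signal-to-noise ratio bound.**

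***Index Terms*—Bursty outliers, Cramér–Rao bound, dense outliers, minimax estimation, superharmonic shrinkage.**

## I. Introduction

An estimator that must cope with outliers is naturally compared with an oracle that is told where they are and discards them. The difference between the two is the cost of not knowing the outlier positions. This paper studies that cost for dense outliers that arrive in bursts.

Consider measurements $y_i=d_i^{\mathrm T}\omega_0+o_i+e_i$, with standard Gaussian regressors $d_i\in\mathbb R^p$, Gaussian noise $e_i$, and outliers $o_i$ that are independent of both and vanish on a fraction $\alpha$ of the indices. Tsakonas *et al.* [1] proved that the Huber estimate [2] converges at the $\sqrt n$-rate for every fixed $\alpha>0$. They compared it with the oracle Cramér–Rao lower bound (CRLB), and named bursty impulsive noise as an application.

The two errors depend differently on $\alpha$, however. After the work in [3], [4], d'Orsi *et al.* [5] showed that the Huber estimate has squared error $O(\sigma^2p/(\alpha^2n))$ once $n\ge Cp/\alpha^2$. The oracle has error about $\sigma^2p/(\alpha n-p)$ and needs only $n>p/\alpha$. For scattered outliers, statistical query lower bounds indicate that efficient algorithms cannot avoid the factor $\alpha^{-2}$, even without noise [6].

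Structured outliers have been analyzed mainly when they occupy known groups of measurements, as in the block version of Huber's criterion in [7]. The closest earlier work concerns compressed sensing, to which the model reduces when the regressors are projected out. Donoho, Johnstone and Montanari [8] showed by state evolution that James–Stein shrinkage of known blocks approaches the ideal noiseless recovery threshold as the blocks grow; see also [9]. That analysis holds the ratios between the dimensions fixed, so it does not cover a vanishing clean fraction.

Here we assume only that the clean measurements fall into a limited number of runs. For long runs we show that the oracle CRLB itself, including its constant, can be approached in polynomial time at any contamination level. When the clean measurements greatly outnumber the unknowns, we also find the leading term of the remaining loss, with its sharp constant.

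*Notation:* The symbol $\|\cdot\|$ is the Euclidean or operator norm, $x_S$ and $D_S$ are the entries and rows indexed by $S$, and $t_+=\max(t,0)$. Logarithms are natural. A *run* is a set of consecutive indices. The constants $c,C>0$ may change between occurrences, and never depend on $n,p,G,\rho,\omega_0$ or $o$. Running times count real arithmetic operations and evaluations of fixed functions.

## II. Main Contribution and Context

We work with the model
$$y=D\omega_0+o+e,\qquad \|\omega_0\|\le\rho\sigma. \tag{1}$$
The known $n\times p$ matrix $D$ has i.i.d. $\mathcal N(0,1)$ entries, and $e\sim\mathcal N(0,\sigma^2I)$ is independent of $D$. The numbers $\sigma>0$ and $\rho\ge n$ are known.

For $p\le G\le n$ and $1\le L\le G$, put $R=G/L$. Let $\mathcal O(G,L)$ be the set of vectors $o$ that vanish on some set of $G$ indices made of at most $R$ runs. The other entries are arbitrary. Random outliers independent of $(D,e)$ are covered by conditioning. The *risk* of an estimator is the supremum of $\mathbb E\|\hat\omega-\omega_0\|^2$ over $\|\omega_0\|\le\rho\sigma$ and $o\in\mathcal O(G,L)$.

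Let $\theta=0.3984\ldots$ be the root in $(0,1/2)$ of
$$1-2\theta=e^{-4\theta},\qquad\text{and put}\quad c_*=1/\theta=2.51\ldots \tag{2}$$

*Theorem 1:* For every $\epsilon>0$ there is $L_0$ such that the following hold for all $L\ge L_0$.

(a) There is a constant $C=C(L)$ such that, if $G\ge C(p+\log\rho)$, an estimator computed from $(y,D,\sigma,\rho,L)$ has risk at most
$$\frac{\sigma^2p}{G-(c_*+\epsilon)R\log L}. \tag{3}$$
For fixed $L$ it runs in time $O(np\log\rho)$.

(b) If $R\ge L_0$ and $n\ge G+R\log L$, every estimator has risk at least
$$\frac{\sigma^2p}{G-(c_*-\epsilon)R\log L}. \tag{4}$$

The second theorem removes the requirement that $G/p$ be large, at the expense of the second-order term.

*Theorem 2:* For every $\epsilon\in(0,1)$ there are $L_0$ and $C$ with the following property. If $L\ge L_0$, $G\ge(1+\epsilon)p$ and $G\ge C\log\rho$, an estimator computed from $(y,D,\sigma,\rho,G,\epsilon)$ in time polynomial in $n$ and $\log\rho$ has risk at most
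$$(1+\epsilon)\frac{\sigma^2p}{G-p}. \tag{5}$$

No constant in either theorem depends on the clean fraction $\alpha=G/n$. This is not what a counting argument would suggest. Describing the run positions takes at least about $R\log(n/R)$ nats, which can far exceed $G$, yet the loss in (3) involves only $\log(G/R)$.

The constant also differs from the classical one. An isolated outlier that can hide among $L$ positions costs $2\log L$ [10]. A burst of $b$ Gaussian outliers of variance $\zeta\sigma^2$ stays hidden while $b(\zeta-\log(1+\zeta))/2<\log L$, and then costs $b(\zeta-1)$. The worst choice is $\zeta\approx3.92$ and $b\approx0.86\log L$. Theorem 1(a) shows that no other pattern does more harm to leading order. A related chi-square calculation sets the threshold in block thresholding [11].

*Relation with the oracle CRLB:* If $o$ has exactly $G$ zeros, the oracle CRLB in [1] is $\sigma^2\mathrm{Tr}(\sum_{i:o_i=0}d_id_i^{\mathrm T})^{-1}$, whose mean is $\sigma^2p/(G-p-1)$. Thus (5) is within a factor $1+\epsilon$ of it.

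The classes $\mathcal O(G,L)$ shrink as $L$ grows, so the theorems also give a converse. Along any sequence with $G/(p+\log\rho)\to\infty$ and $n\ge2G$, a risk of at most $(1+o(1))\sigma^2p/G$ is attainable *if and only if* $L\to\infty$.

The Huber estimate ignores the order of the measurements and gains nothing from bursts. For very large outliers, the asymptotic variance formula in [2] puts it at least a factor $\pi(1-\alpha)/(2\alpha)$ above the oracle, whatever its threshold.

*Origin of the tools:* We use Stein's superharmonic shrinkage [12], mixtures of such rules as in [13], and the exponential weighting argument of Leung and Barron [14]. The algorithms draw on graduated nonconvexity [15], one-step estimation [16], and the concentration steps of least trimmed squares [17].

## III. Proof of Theorem 1

The proof has five parts. Parts A and B give a coarse estimate. Part C constructs the score that produces $c_*$, and Part D uses it for one correction step. Part E proves the lower bound.

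Throughout, $\sigma=1$ and $\eta=o+e$, which is independent of $D$. Fix $G$ indices, forming at most $R$ runs, on which $o$ vanishes, and call them *clean*. In Parts A–D, indices are read modulo $n$. A *window* $V$ consists of $B\ge3$ consecutive indices and a *triple* $W$ of three.

Call an event *negligible* if its probability is at most $C(\log\rho)e^{-cG}$. Every final estimate is projected onto the ball of radius $\rho$. A negligible event then adds at most $G^{-2}$ to the risk, provided $G/\log\rho$ is large enough.

### A. Scores and their linearization

For $x\in\mathbb R^B$ let $\beta(x)=\min_{i\le B-2}(1+x_i^2+x_{i+1}^2+x_{i+2}^2)^{1/2}$, a 1-Lipschitz function. A *score* is a $C^2$ gradient field $\psi:\mathbb R^B\to\mathbb R^B$ such that, for some $K$,
$$\|\psi^{(j)}(x)\|\le K\beta(x)^{-j-1},\qquad j=0,1,2. \tag{6}$$
Its *gain* is $\gamma=2\operatorname{div}\psi-\|\psi\|^2$, which is concave in $\psi$. For $x\in\mathbb R^n$ define
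$$\Psi(x)=\frac1B\sum_V\psi(x_V),\quad \Gamma(x)=\frac1B\sum_V\gamma(x_V),\quad N(x)=\sum_W\frac1{1+\|x_W\|^2},$$
where $\psi(x_V)$ is placed in the coordinates $V$. Each coordinate of $\Psi$ is an average of $B$ terms, and each triple lies in at least one and at most $B$ windows. Hence
$$2\operatorname{div}\Psi-\|\Psi\|^2\ge\Gamma,\qquad N(x)\le\sum_V\beta(x_V)^{-2}\le BN(x). \tag{7}$$

We need one fact about the noise. If $X=\sum_Vh_V(e_V)$ with $0\le h_V\le C$, then for fixed $\delta>0$,
$$\Pr(X\le(1-\delta)\mathbb EX)\le e^{-c\,\mathbb EX}. \tag{8}$$
Indeed, the windows split into $2B$ classes of pairwise disjoint ones. Hölder's inequality over the classes, as in [18], gives $\mathbb Ee^{-sX}\le\exp(-s(1-BCs)\mathbb EX)$, and a small $s>0$ yields (8).

There are at least $G-2R$ clean triples, and each contributes at least $1/4$ to $\mathbb EN(\eta)$ by Jensen's inequality. So for $L\ge4$, outside a negligible event,
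$$N(\eta)\ge G/16. \tag{9}$$

*Lemma 1:* Fix a score and $\delta>0$. There are constants $r\in(0,1)$, $c$ and $C$ with the following property. Fix any $\eta\in\mathbb R^n$, and put $\lambda=\operatorname{div}\Psi(\eta)$ and $\bar N=\max\{N(\eta),Cp\}$. With probability at least $1-Ce^{-c\bar N}$ over $D$, we have $\|D^{\mathrm T}\Psi(\eta)\|\le\delta r\bar N$, and for all $\|u\|\le r$ the number $\hat\lambda=\operatorname{div}\Psi(\eta-Du)$ satisfies
$$|\hat\lambda-\lambda|\le\delta\bar N,\qquad \|\hat\lambda u+D^{\mathrm T}\Psi(\eta-Du)-D^{\mathrm T}\Psi(\eta)\|\le2\delta\bar N\|u\|. \tag{10}$$

*Proof:* The symmetric matrix $J=\Psi'(\eta)$ has trace $\lambda$. By (6) and (7), $\|J\|\le K$ and $\|J\|_F^2+\|\Psi(\eta)\|^2\le C\bar N$. For a standard Gaussian vector $g$, the Hanson–Wright inequality [19] states that
$$\Pr(|g^{\mathrm T}Jg-\lambda|>t)\le2\exp\left(-c\min\{t^2/\|J\|_F^2,\ t/\|J\|\}\right).$$
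Apply it to $g=Dv$, for $v$ in a $1/4$-net of the unit sphere with at most $9^p$ points. With the required probability,
$$\|D^{\mathrm T}JD-\lambda I\|\le\delta\bar N/2. \tag{11}$$
The bound on $D^{\mathrm T}\Psi(\eta)\sim\mathcal N(0,\|\Psi(\eta)\|^2I)$ is a chi-square tail bound, once $r$ is fixed.

To control the Taylor remainder, put $\beta_V=\beta(\eta_V)$ and $t_V=M\beta_V^{1/3}$ for a large constant $M$. Define
$$z_V(x)=(\|x_V\|-t_V)_+,\qquad F_M(x)^2=\sum_Vz_V(x)^2.$$
The function $F_M$ is convex and $\sqrt B$-Lipschitz, and $F_M(2x)=2F_{M/2}(x)$. Since $(a-t)_+^2\le a^8/t^6$ for $a\ge0$, we have $\mathbb EF_{M/2}(g)^2\le CM^{-6}\bar N$, with $C$ independent of $M$. The unit ball lies in twice the convex hull of a $1/2$-net with at most $5^p$ points. Gaussian concentration on this net therefore gives, for large $M$ and with the required probability,
$$F_M(Dv)^2\le\bar N/M\quad\text{for all }\|v\|\le1. \tag{12}$$

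Let $0<s=\|u\|\le1/(4M)$ and $\|v\|=1$. Write $h=Du$, $z_V=z_V(h/s)$, $z'_V=z_V(Dv)$, and
$$\Delta_V=\psi(\eta_V-h_V)-\psi(\eta_V)+\psi'(\eta_V)h_V.$$

If $z_V\le t_V$, then $\|h_V\|\le2st_V\le\beta_V/2$. By (6), $\|\Delta_V\|\le16Ks^2M^2\beta_V^{-7/3}$, and $\operatorname{div}\psi$ changes by at most $CsM\beta_V^{-2}$. Also $\|(Dv)_V\|\le t_V+z'_V$.

If $z_V>t_V$, then $\|h_V\|\le2sz_V$. Hence $\|\Delta_V\|\le4Ksz_V$, and $\operatorname{div}\psi$ changes by at most $Csz_V\le Csz_V^2$. Also $\|(Dv)_V\|\le z_V+z'_V$.

Summing with (7), (12) and the Cauchy–Schwarz inequality gives
$$\sum_V\|(Dv)_V\|\,\|\Delta_V\|\le C(sM^3+M^{-1})s\bar N,\qquad|\hat\lambda-\lambda|\le CsM\bar N,$$
with $C$ independent of $M$. Choose $M$ large and then $r$ small, so that these bounds are at most $\delta s\bar N/2$ and $\delta\bar N$. Together with (11), they give (10). ∎

A *step at scale* $\tau$ is the update
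$$\omega^+=\omega+\tau\frac{D^{\mathrm T}\Psi(x)}{\operatorname{div}\Psi(x)},\qquad x=\frac{y-D\omega}{\tau}.$$
Put $u=(\omega-\omega_0)/\tau$ and $u^+=(\omega^+-\omega_0)/\tau$. If $\|u\|\le r$, Lemma 1 applied to $\eta/\tau$ gives
$$\hat\lambda\|u^+\|\le\|D^{\mathrm T}\Psi(\eta/\tau)\|+2\delta\bar N\|u\|. \tag{13}$$

### B. A coarse estimate

Take $B=3$ and the James–Stein type score $\psi_0(x)=ax$, where $a=1/(1+\|x\|^2)$. Its divergence is $a+2a^2$ and its gain is $a+5a^2$. Hence
$$N/3\le\operatorname{div}\Psi_0\le N,\qquad\|\Psi_0\|^2\le N.$$
Let $r_0,C_0$ be the constants of Lemma 1 for $\psi_0$ and $\delta=1/30$, and fix $\Lambda\ge2C_0$.

Start at $\omega=0$. Take steps at the scales $2^j,2^{j-1},\dots,2$, where $j=\lceil\log_2(\rho/r_0)\rceil$, and then $\lceil\log_2n\rceil$ steps at scale 1. Before each step compute $\hat\lambda=\operatorname{div}\Psi_0(x)$, and *stop early* if $\hat\lambda<\Lambda p$. Call the result $\tilde\omega$.

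*Lemma 2:* Let $L\ge4$. Outside a negligible event, one of the following holds.

(i) The iteration stops early at a scale $\tau$ with $N(\eta/\tau)\le4\Lambda p$, and $\|\tilde\omega-\omega_0\|\le\tau$.

(ii) It runs to the end, $N(\eta)\ge\Lambda p/2$, and $\|\tilde\omega-\omega_0\|\le(1+6\|Z\|)/\sqrt{N(\eta)}$. Here $Z=D^{\mathrm T}\Psi_0(\eta)/\|\Psi_0(\eta)\|$ is standard Gaussian given $\eta$.

*Proof:* Since $N(\eta/\tau)$ increases with $\tau$, (9) lets us assume the conclusions of Lemma 1 at all $O(\log\rho)$ scales. We show inductively that $\|u\|\le r_0$ before each step. This holds at the start.

Write $N=N(\eta/\tau)$. By (10), $N<\Lambda p/2$ forces a stop, and $N>4\Lambda p$ rules one out. So if a step is taken, then $\bar N=N$ and $\hat\lambda\ge3N/10$. Now (13) gives
$$\|u^+\|\le\tfrac14\|u\|+4\|D^{\mathrm T}\Psi_0(\eta/\tau)\|/N\le r_0/2.$$
This allows $\tau$ to be halved, and proves (i) in case of a stop. Iterating the first inequality at scale 1 gives (ii). ∎

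### C. The sharp score

*Lemma 3:* Let $L$ be large and $B=\lceil\log^2L\rceil$. There is a score $\psi_*$, depending only on $L$, whose gain is nonnegative everywhere and which satisfies
$$\mathbb E\Gamma_*(\eta)\ge G-R\left(c_*\log L+O(\log\log L)\right)$$
for all $G\ge B$ and $o\in\mathcal O(G,L)$. The implied constant is absolute.

Nonnegativity is what prevents a loss from accumulating over arbitrarily long contaminated stretches.

*Proof:* **Building blocks.** For $k\ge3$, let $\chi(s)=s$ for $s\le2k-5$, and $\chi(s)=2k-5+\tanh(s-2k+5)$ otherwise. Put $q(s)=\chi(s)/s\in(0,1]$, with $q(0)=1$. For $x\in\mathbb R^k$ and $s=\|x\|^2$, define
$$\log\Phi_k(x)=\frac14\int_s^{2k-5}q(t)\,dt.$$
Then $-2\nabla\log\Phi_k=q(s)x$, and direct differentiation gives
$$g_k:=-4\Delta\Phi_k/\Phi_k=(2k-4-\chi)q+4\chi'.$$
This equals $2k-s$ for $s\le2k-5$ and is nonnegative elsewhere. Therefore
$$2k-5-s\le4\log\Phi_k\le(2k-5-s)_+\le g_k. \tag{14}$$

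**The mixture.** Let $S$ range over the subsets of $[B]=\{1,\dots,B\}$ whose maximal runs all have length at least three, including the empty set. Let $\nu(S)$ be the number of these runs, and let $\Phi_S(x)=\prod_I\Phi_{|I|}(x_I)$ be the product over them. Put
$$k_0=8\log L,\qquad\xi=c_*(\log L+5\log B).$$
Call $S$ *nearly full* if $0<B-|S|<k_0$. Let $\pi_S=B^{-2\nu(S)}e^{-\xi/4}$ for nearly full sets, and $\pi_S=B^{-2\nu(S)}$ for all others. At most $(B^2/2)^j/j!$ sets have $j$ runs, so
$$\sum_S\pi_S\le e^{1/2},\qquad\sum_S(2B^{-2})^{\nu(S)}\le e. \tag{15}$$
Define
$$H=\sum_S\pi_S\Phi_S,\qquad w_S=\pi_S\Phi_S/H,\qquad\psi_*=-2\nabla\log H.$$

Every run contains a triple, so the derivatives of $\log\Phi_S$ of order $j=1,2,3$ are $O(\beta^{-j})$. The $j$th derivative of $\log H$ is a polynomial in $w$-averages of products of these, with total order $j$ in each term. Thus $\psi_*$ is a score.

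Its gain is $\gamma_*=-4\Delta H/H=\sum_Sw_S\sum_Ig_{|I|}(x_I)\ge0$. By (14), Jensen's inequality and (15),
$$\gamma_*\ge4\sum_Sw_S\log\Phi_S=4\log H+4\sum_Sw_S\log\frac{w_S}{\pi_S}\ge4\log H-2. \tag{16}$$

**Windows that are not entirely clean.** Suppose such a window $V$ has $G_V$ clean indices in $\nu_V$ maximal runs. Let $S$ be the union of those runs that have length at least three. Use $H\ge\pi_S\Phi_S$ in (16), followed by the first inequality in (14). Each discarded run has at most two indices, so
$$\mathbb E\gamma_*(\eta_V)\ge G_V-\nu_V(7+8\log B)-\xi\,\mathbb I(B-G_V<k_0). \tag{17}$$
For $\nu_V=0$, this follows instead from $\gamma_*\ge0$.

**Entirely clean windows.** For $x\sim\mathcal N(0,I_B)$, we claim that
$$\mathbb E\gamma_*(x)=B-\mathbb E\|x-\psi_*(x)\|^2\ge B-B/L. \tag{18}$$
The equality is Gaussian integration by parts.

The vector $\psi_*$ is the $w$-average of the vectors $-2\nabla\log\Phi_S$. Each of these multiplies the coordinates of $x$ by numbers in $[0,1]$, and the one for $S=[B]$ equals $x$ when $\|x\|^2\le2B-5$. A chi-square tail bound then gives
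$$\mathbb E\|x-\psi_*\|^2\le Ce^{-cB}+2B\,\mathbb E(1-w_{[B]})^2,$$
where, as in the rest of this proof, the constants are absolute.

Let $Q_1$ be the sum of $w_S/w_{[B]}$ over nearly full sets, and $Q_2$ the sum over sets with $B-|S|\ge k_0$. Then $1-w_{[B]}\le\min(1,Q_1+Q_2)$. Since $1\le4\theta\le2$,
$$(1-w_{[B]})^2\le2Q_1^{4\theta}+2Q_2.$$
By (14), $\Phi_{|I|}\le1+\exp(\sum_{i\in I}(2-x_i^2)/4)$. Expanding the product and using the lower bound in (14) for $\Phi_{[B]}$,
$$\frac{\Phi_S}{\Phi_{[B]}}\le e^{5/4}\sum_{S'}e^{Y(S')/4},\qquad Y(S')=\sum_{i\notin S'}(x_i^2-2),$$
where $S'$ ranges over the $2^{\nu(S)}$ unions of maximal runs of $S$.

Equation (2) says precisely that $\mathbb Ee^{\theta(x_i^2-2)}=1$. Thus every $e^{Y(S')/4}$ has $L^{4\theta}$ norm one. Minkowski's inequality, (15) and $\pi_{[B]}=B^{-2}$ give
$$\mathbb EQ_1^{4\theta}\le\left(e^{9/4}B^2e^{-\xi/4}\right)^{4\theta}\le CB^4e^{-\theta\xi}=\frac{C}{BL}.$$
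Likewise, $\mathbb Ee^{(x_i^2-2)/4}=(2/e)^{1/2}$ gives
$$\mathbb EQ_2\le e^{9/4}B^2(2/e)^{k_0/2}\le CB^2L^{-1.2}.$$
These bounds prove (18) for large $L$.

**Counting.** Over all windows, the numbers of clean indices sum to $BG$. At most $G$ windows are entirely clean.

In any other window, each maximal clean run is adjacent, within that window, to an index that is not clean. There are at most $2R$ such adjacent pairs in total, and each lies in fewer than $B$ windows. Hence $\sum\nu_V\le2RB$ over these windows.

Finally, the indices that are not clean form at most $R$ gaps. A gap shorter than $k_0$ meets at most $B+k_0$ windows. Any other gap meets at most $2k_0$ windows in fewer than $k_0$ points. So the indicator in (17) is nonzero for at most $R(B+2k_0)$ windows. Summing (17) and (18),
$$\mathbb E\Gamma_*\ge G-R-2R(7+8\log B)-R\xi(1+2k_0/B).$$
Since $\xi k_0/B=O(1)$, the lemma follows. ∎

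### D. One correction step

Let $\psi_1$ be the average of the copies of $\psi_0$ on the $B-2$ triples of a window. By concavity, its gain is at least $\beta^{-2}/B$. We use the score
$$\psi=(1-1/L)\psi_*+\psi_1/L.$$
By concavity, (6) and (7), its total gain satisfies $\Gamma\ge(1-1/L)\Gamma_*$ and $cN\le\Gamma\le CN$. The constants now depend on $L$.

The estimator runs Part B with $\Lambda=2C_0$, and then takes one step with $\psi$ at scale 1. This costs $O(np\log\rho)$ for fixed $L$.

Condition on $\eta$ satisfying (9), and evaluate $N,\Gamma,\Psi$ and $\lambda=\operatorname{div}\Psi$ at $\eta$. From (7),
$$\lambda\ge\Gamma/2\ge cN,\qquad\frac{\|\Psi\|^2}{\lambda^2}\le\frac1{2\lambda-\|\Psi\|^2}\le\frac1\Gamma.$$
Apply Lemma 1 to $\psi$ with a small $\delta$. If $G/p$ is large enough, then outside a negligible event case (ii) of Lemma 2 holds, $\bar N=N$, and $\|\tilde\omega-\omega_0\|\le r$. By (10) and (13), on this good event $\mathcal G$,
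$$\|\hat\omega-\omega_0\|\le(1+C\delta)\frac{\|D^{\mathrm T}\Psi\|}{\lambda}+C\delta\,\frac{1+6\|Z\|}{\sqrt N},$$
with $C$ independent of $\delta$. Take conditional $L^2$ norms and use $\Gamma\le CN$. For $\delta$ small enough,
$$\mathbb E\left[\|\hat\omega-\omega_0\|^2\,\mathbb I(\mathcal G)\mid\eta\right]\le(1+1/L)\,p/\Gamma.$$

By (8), $\Gamma\ge(1-1/L)^2\,\mathbb E\Gamma_*$ outside a negligible event. Each factor $1\pm1/L$ changes the effective sample size by $O(G/L)=O(R)$, and so does the term $G^{-2}$ from the negligible events. Lemma 3 now gives (3).

### E. The lower bound

Give $o$ a prior supported on $\mathcal O(G,L)$, and let $f$ be the resulting density of $\eta$. Since $D$ is independent of $\eta$, the Fisher information matrix for $\omega_0$ is $\mathcal I\,I_p$, where Brown's identity [20] gives
$$\mathcal I=\mathbb E\|\nabla\log f(\eta)\|^2=n-\mathbb E\|o-\mathbb E[o\mid\eta]\|^2. \tag{19}$$
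Give the coordinates of $\omega_0$ independent cosine-squared priors on $[-\rho/\sqrt p,\rho/\sqrt p]$. The trace of their Fisher information is $\pi^2p^2/\rho^2$. The van Trees inequality [21] bounds the Bayes risk of every estimator below by
$$\frac{p^2}{p\,\mathcal I+\pi^2p^2/\rho^2}\ge\frac p{\mathcal I+10}. \tag{20}$$

It remains to choose the prior on $o$. Put
$$\zeta=\frac{2\theta}{1-2\theta},\qquad\kappa=\frac{\zeta-\log(1+\zeta)}2.$$
By (2), $\log(1+\zeta)=4\theta$, and hence $\kappa=\theta(\zeta-1)=1.16\ldots$ Fix a small $\delta>0$, and let $b=\lfloor(1-2\delta)\kappa^{-1}\log L\rfloor\le\log L$ and $R'=\lfloor R\rfloor-1$.

Among the first $G+R'b\le n$ indices, choose $R'$ disjoint segments of length $\lfloor L\rfloor+b$. Each segment contains $m=\lfloor L/b\rfloor$ disjoint slots of $b$ consecutive indices. Independently in each segment, choose one slot uniformly and fill it with i.i.d. $\mathcal N(0,\zeta)$ outliers. The remaining $G$ of these indices are clean and form at most $R'+1\le R$ runs. All later indices receive i.i.d. $\mathcal N(0,n)$ outliers.

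Let $E$ be the Bayes risk of estimating the outliers in one segment from $\eta$. By (19),
$$\mathcal I\le G-R'(E-b)+1. \tag{21}$$

Let $\ell_i$ be the likelihood ratio of $\mathcal N(0,(1+\zeta)I_b)$ to $\mathcal N(0,I_b)$ on slot $i$, and let $j$ be the chosen slot. As $L\to\infty$, we have $\log\ell_j=b\kappa+O_p(\sqrt b)$. So $\ell_j\le L^{1-\delta}$ with probability tending to one.

For $i\ne j$, the variables $\ell_i\,\mathbb I(\ell_i\le L^{1-\delta})$ are i.i.d. By a change of measure, their mean is the probability just considered, which tends to one. Their variance is at most $L^{1-\delta}=o(m)$. Chebyshev's inequality gives $\sum_i\ell_i\ge m/2$ with probability tending to one. Thus the posterior probability $w=\ell_j/\sum_i\ell_i$ of the chosen slot tends to zero in probability.

The posterior mean on that slot is $w\zeta/(1+\zeta)$ times its observations. Their squared norm divided by $b$ is uniformly integrable, so this posterior mean has mean square $o(b)$. Hence $E\ge(1-o(1))\zeta b$, and
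$$E-b\ge(1-o(1))(\zeta-1)b=(1-2\delta-o(1))\,c_*\log L.$$
Substituting in (21) and (20) proves (4) for small $\delta$ and large $L$ and $R$. This completes the proof of Theorem 1. ∎

## IV. Proof of Theorem 2

Choose $L_1$ so large that Theorem 1(a), applied with $L_1$, gives risk at most $(1+\epsilon)p/G$. For $L\ge L_1$ this settles the case $G\ge C_1p$, where $C_1$ depends only on $\epsilon$.

Assume from now on that $G<C_1p$. It suffices to obtain squared error at most $(1+\epsilon/2)p/(G-p)$ outside a negligible event.

Run Part B with $\Lambda=\max\{2C_0,400C_1\}$. If it runs to the end, output $\tilde\omega$. The event $\|Z\|>2\sqrt p$ is negligible, so Lemma 2(ii) gives squared error at most $338/\Lambda\le p/G$.

Otherwise, let $\tau$ be the largest scale in the schedule with $N(\eta/\tau)\le4\Lambda p$. It depends only on $\eta$ and is used only in the analysis. By Lemma 2(i), $\|\tilde\omega-\omega_0\|\le\tau$.

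**The exchange procedure.** Let $\delta$ be a small multiple of $\epsilon^2$, let $k=\lceil1/\delta\rceil$, and let $m$ be a large multiple of three, chosen below. Cut the indices into consecutive *cells* of length $m$, discarding any remainder. Put $f=\lfloor(1-\delta)G/(km)\rfloor$.

Distribute the $kf$ cells with the smallest residual norms at $\tilde\omega$ among $k$ bins, with $f$ cells in each. Then visit the bins cyclically. At each visit:

1. Empty the bin, and compute the least squares fit $\omega_S$ on the union $S$ of the other bins.
2. Refill the bin with the $f$ cells outside $S$ that have the smallest residual norms at $\omega_S$.

After $C\log\rho$ sweeps, output the last fit. This takes polynomial time.

Below, all index sets are unions of cells, and $v(S)=\|\eta_S\|^2/|S|$. If $L\ge2m/\delta$, at least $(G-2mR)/m\ge kf$ cells are entirely clean. Fix $kf$ of them as *reference cells*.

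There are at most $2^{G/m}$ sets of reference cells. For large $m$, chi-square tails and a union bound show that, outside a negligible event, every set $F^*$ of $f$ reference cells has $v(F^*)\le1+\delta$. Condition on such an $\eta$.

For large $G$, a bin has at least $G/(2k)$ indices. A union $S$ of $k-1$ bins has $|S|\ge(1-3\delta)G$, so that
$$|S|-p\ge(1-6\delta/\epsilon)(G-p). \tag{22}$$

**Only a small family of sets can be selected.** Put $q(S)=\|\eta_S\|^2/(m\tau^2)$. A cell $I$ consists of $m/3$ disjoint triples. By Jensen's inequality, they contribute at least $(m/3)/(1+3q(I))\ge(m/9)e^{-q(I)}$ to $N(\eta/\tau)$. Consequently,
$$\sum_Se^{-q(S)}\le\exp\Big(\sum_Ie^{-q(I)}\Big)\le e^{36\Lambda p/m}. \tag{23}$$
Recall that $\Pr(\|D_S\|>\sqrt{|S|}+\sqrt p+t)\le e^{-t^2/2}$ [19]. Take $t^2=2q(S)+4p$ and $m\ge36\Lambda$. By (23), except with probability $e^{-p}$,
$$\|D_S\|\le4\sqrt G+\sqrt{2q(S)}\quad\text{whenever }|S|\le G. \tag{24}$$

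Suppose that $\|\omega-\omega_0\|\le A\tau$ with $1\le A\le\sqrt{m/8}$. Let $F$ be a set whose residual norm at $\omega$ is no larger than that of an equally large set $F^*$ of at least $f$ reference cells. Then
$$\|\eta_F\|\le\|\eta_{F^*}\|+(\|D_F\|+\|D_{F^*}\|)A\tau\le\tfrac32\|\eta_{F^*}\|+\tfrac12\|\eta_F\|+8A\tau\sqrt G.$$
Since $\|\eta_{F^*}\|\le2\tau\sqrt G$, it follows that
$$\|\eta_F\|\le22A\tau\sqrt G. \tag{25}$$
With $A=1$, this shows that each initial bin has $v\le1000k\tau^2$.

Now fix $A^2=3000k/\epsilon$, and let $\mathcal F$ be the family of sets satisfying (25). It depends only on $\eta$. By (23), $|\mathcal F|\le e^{CG/m}$, with $C$ independent of $m$.

**Estimates that are uniform over this family.** Fix disjoint sets $S$ and $F$ of $(k-1)f$ and $f$ cells, and put $u_S=\omega_S-\omega_0$. Except with probability $e^{-cG}$, where $c$ is independent of $m$,
$$\|u_S\|^2\le(1+\delta)\frac{p\,v(S)}{|S|-p}\le\frac{3v(S)}\epsilon, \tag{26}$$
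$$(1-\delta)\big(v(F)+\|u_S\|^2\big)\le\frac{\|y_F-D_F\omega_S\|^2}{|F|}\le(1+\delta)\big(v(F)+\|u_S\|^2\big). \tag{27}$$

For (26), the polar decomposition of $D_S$ shows that $\|u_S\|^2/\|\eta_S\|^2$ is distributed as a $\mathrm{Beta}(p/2,(|S|-p)/2)$ variable divided by an independent $\chi^2_{|S|-p+1}$ variable. Both $p$ and $|S|-p$ are at least $cG$, so chi-square concentration applies. For (27), the residual is $\mathcal N(\eta_F,\|u_S\|^2I)$ given $D_S$, and $|F|\ge G/(2k)$.

Choose $m$ so large that $m\ge8A^2$ and the union bound over $\mathcal F\times\mathcal F$ succeeds. Then (26) and (27) hold for all such pairs in $\mathcal F$, outside a negligible event. This fixes $L_0=\max\{L_1,2m/\delta\}$.

**Contraction.** Suppose that every bin has $v\le\bar v\le1000k\tau^2$. Then $S\in\mathcal F$, and (26) gives $\|u_S\|\le A\tau$. At least $f$ reference cells lie outside $S$; let $F^*$ consist of $f$ of them. By (25), the newly selected set $F$ belongs to $\mathcal F$, as does $F^*$. Applying (27) to both,
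$$(1-\delta)\big(v(F)+\|u_S\|^2\big)\le(1+\delta)\big(1+\delta+\|u_S\|^2\big).$$
With (26), this yields
$$v(F)\le1+4\delta+(9\delta/\epsilon)\,\bar v.$$

The bound $1000k\tau^2$ is therefore preserved, and each sweep at least halves the excess of $\bar v$ over $(1+4\delta)/(1-9\delta/\epsilon)$. Since $\tau\le2\rho/r_0$, after $O(\log\rho)$ sweeps every bin has $v\le1+O(\delta/\epsilon)$. By (26) and (22), the output has squared error at most
$$\big(1+O(\delta/\epsilon)\big)\frac p{G-p},$$
with an absolute implied constant. Taking $\delta/\epsilon^2$ small enough completes the proof of Theorem 2. ∎

## V. Discussion and Concluding Remarks

For Gaussian regressors and non-malicious outliers, long clean runs remove essentially the whole gap to the oracle, at any contamination level. The analysis of the Huber estimate in [1] rests on convexity. Here that role is played by superharmonicity of $H$, which guarantees that no window has negative gain.

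The same arguments solve the underlying denoising problem. By Gaussian integration by parts and (7), the estimate $\eta-\Psi_*(\eta)$ of $o$ has mean square error at most $n-\mathbb E\Gamma_*$. Lemma 3, (19) and (21) then show that the minimax error for estimating $o\in\mathcal O(G,L)$ from $o+e$ is
$$\sigma^2\big(n-G+(c_*+o(1))R\log L\big)$$
as $L,R\to\infty$, uniformly in $n\ge G+R\log L$. Exponential weighting over all supports [14] gives instead an excess bound of four times their description length, which grows with $n$.

The results have limits. The estimators use $\sigma$, the constants $L_0$ and $C$ are not optimized, and the $o(1)$ term in our upper bound decays only as $\log\log L/\log L$. The sharp second-order term is proved only for large $G/p$. It is natural to conjecture that, for bounded $G/p$, the minimax risk is $\sigma^2p/(G-p-(c_*+o(1))R\log L)$. We have not proved this.
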